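\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{ex}{Example}[section]
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\Sr}{\mathcal S_r}

\title{A short proof of the ordering-robustness of product-PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the effect of an outlier on the order of the eigenvalues in principal component analysis (PCA). Hung and Huang (2023) introduced product-PCA (PPCA), which multiplies the square roots of two half-sample covariance matrices, and determined its gain over PCA in preserving that order. The gain is of second order in the contamination rate. We prove their theorem in full without expanding either method to second order. Adding and subtracting the two singular vector equations gives an exact formula for the difference between the PCA and PPCA eigenvalues. The squared contamination rate is an explicit factor of this formula, so continuity suffices to identify its coefficient. The accompanying theorems, which say that PPCA loses no efficiency in fixed or diverging dimension, follow from one further lemma.
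\end{abstract}

\section{Introduction}\label{sec.intro}

Principal component analysis (PCA) reduces dimension by keeping the directions of largest variance. Consider a distribution $F$ on $\mathbb R^p$ with mean zero and covariance matrix
\[
\Sigma=\sum_{j=1}^p\lambda_j\gamma_j\gamma_j^\top,\qquad \lambda_1>\dots>\lambda_p>0,
\]
where the $\gamma_j$ are orthonormal. For a given $1\le r<p$, the target is $\Sr={\rm span}(\gamma_1,\dots,\gamma_r)$. Since directions are selected by the size of their eigenvalues, an outlier can spoil the estimate of $\Sr$ merely by lifting a noise eigenvalue above a signal eigenvalue.

\subsection{A motivating example}

Split a sample into halves with covariance matrices $S_1$ and $S_2$. PCA uses their average. The cross-data-matrix PCA of Yata and Aoshima (2010) uses their product, as shown by Wang and Huang (2022). Building on this, Hung and Huang (2023) proposed product-PCA (PPCA), which uses the singular value decomposition (SVD) of $S_1^{1/2}S_2^{1/2}$. Their main theorem compares PPCA with PCA when a fraction $\varepsilon$ of the data is replaced by an outlier. The eigenvalue ratios of the two methods agree to order $\varepsilon$, and the theorem gives their difference at order $\varepsilon^2$. The scalar case shows how to reach such a difference directly.

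\begin{ex}\label{ex.scalar}
Let $\tilde\lambda$ and $\hat\lambda$ be the arithmetic and geometric means of $s_1=\lambda+2\varepsilon x^2$ and $s_2=\lambda>0$. Then
\begin{equation}\label{scalar}
\tilde\lambda-\hat\lambda=\frac{\{(s_1-s_2)/2\}^2}{\hat\lambda+\tilde\lambda}
=\varepsilon^2\,\frac{x^4}{\hat\lambda+\tilde\lambda}.
\end{equation}
To see that the coefficient of $\varepsilon^2$ is $x^4/(2\lambda)$, one needs to know only that both means tend to $\lambda$.
\end{ex}

Identity (\ref{scalar}) has a version for noncommuting matrices (Lemma~\ref{lem.identity}). The algebra behind it is known from the linear response eigenvalue problem of computational physics; see Bai and Li (2012). In particular, the sum and difference vectors that we use appear in Shao \textit{et al.} (2016, Theorem~5), and eliminating one of them is the familiar device of downfolding; see, e.g., Berkelbach (2018). In the language of that literature, the PCA eigenvalues are the Tamm--Dancoff approximation to the PPCA eigenvalues. That the former are never the smaller is the matrix arithmetic--geometric mean inequality of Bhatia and Kittaneh (1990).

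\subsection{Contribution and organization}

Theorems~\ref{thm.fixed}--\ref{thm.main} below are due to Hung and Huang (2023) and keep their original numbers. The contribution of this article lies in the proofs.
\begin{enumerate}
\item[(A)] The main theorem, Theorem~\ref{thm.main}, is obtained by letting $\varepsilon\to0$ in the matrix version of (\ref{scalar}). The only fact needed from perturbation theory is that simple eigenvalues and their eigenvectors are continuous. No eigenvector or matrix square root is differentiated, and no second derivative is taken.
\item[(B)] The three accompanying theorems follow from one deterministic bound that does not depend on $p$. They are included so that the whole claim of robustness without efficiency loss is proved here. They play no part in (A).
\end{enumerate}

Section~\ref{sec.ppca} recalls PPCA and its asymptotic properties. Section~\ref{sec.robust} sets up the contamination model and states the main theorem, and Section~\ref{sec.disc} is a discussion. The proofs are in the Appendix, where Section~\ref{app.main} contains the entire proof of the main theorem.

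\section{The Method: Product-PCA}\label{sec.ppca}

For positive semidefinite $p\times p$ matrices $S_1,S_2$, put
\[
S=\tfrac12(S_1+S_2),\qquad D=\tfrac12(S_1-S_2),\qquad T=S_1^{1/2}S_2^{1/2}.
\]
PCA returns the eigenvalues $\tilde\lambda_1\ge\dots\ge\tilde\lambda_p$ of $S$ and orthonormal eigenvectors $\tilde\gamma_j$. PPCA returns the singular values $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ of $T$ and combines the unit singular vectors $u_j,v_j$:
\begin{equation}\label{svd}
Tv_j=\hat\lambda_ju_j,\qquad T^\top u_j=\hat\lambda_jv_j,\qquad
\hat\gamma_j=\frac{u_j+v_j}{\|u_j+v_j\|}.
\end{equation}
Signs are chosen so that $\gamma_j^\top\tilde\gamma_j\ge0$ and $\gamma_j^\top\hat\gamma_j\ge0$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $M_j=(\lambda_jI-\Sigma)^+$ for the Moore--Penrose inverse.

In this section, $n$ independent copies of $X\sim F$ are split at random into equal halves, and $S_i$ is the average of $XX^\top$ over the $i$th half. Centering at the sample means makes no difference (Remark~\ref{rmk.center}).

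\begin{thm}\label{thm.fixed}
Let $p$ be fixed and $E\|X\|^4<\infty$. Let $\hat\beta$ and $\tilde\beta$ be the PPCA and PCA estimators of $\beta=(\lambda_1,\dots,\lambda_p,\gamma_1^\top,\dots,\gamma_p^\top)^\top$. As $n\to\infty$, both $\sqrt n(\hat\beta-\beta)$ and $\sqrt n(\tilde\beta-\beta)$ converge in distribution to $N(0,H^\top WH)$, where $W={\rm cov}\{\vect(XX^\top)\}$ and
\[
H=[\gamma_1\otimes\gamma_1,\dots,\gamma_p\otimes\gamma_p,\ \gamma_1\otimes M_1,\dots,\gamma_p\otimes M_p].
\]
\end{thm}

For diverging $p$, the setting is the generalized spiked model
\begin{equation}\label{gsm}
\lambda_j=a_jp^\alpha\quad(j\le r),\qquad \lambda_{r+1}=O(1),\qquad
\max_{l\le p}E\{(\gamma_l^\top X)^4\}/\lambda_l^2=O(1),
\end{equation}
with $r$, $\alpha>0$ and $a_1>\dots>a_r>0$ fixed. The fourth moment conditions, here and in Theorem~\ref{thm.fixed}, are the customary ones; the original statements leave them implicit.

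\begin{thm}\label{thm.diverge}
Under (\ref{gsm}), let $n,p\to\infty$ with $p^{2(1-\alpha)}/n\to0$. Then, for $j,k\le r$,
\[
\sqrt n(\hat\lambda_j-\tilde\lambda_j)/\lambda_j=o_p(1),\qquad
\sqrt n\,\gamma_k^\top(\hat\gamma_j-\tilde\gamma_j)=o_p(1).
\]
\end{thm}

\noindent On clean data, then, the two methods are equally efficient. We turn to contaminated data.

\section{The Robustness of PPCA}\label{sec.robust}

The separation between a signal eigenvalue and a noise eigenvalue is measured by
\[
\rho_{jk}=\frac{\lambda_j}{\lambda_j+\lambda_k},\qquad j\le r<k.
\]
A method that keeps $\rho_{jk}$ larger under contamination is further from interchanging the two directions.

\subsection{Functionals and the contamination model}

Let $\Sigma(G)$ be the covariance matrix of a distribution $G$. The PCA functionals $\rho_{jk}(G)$ and $\gamma_j(G)$ are computed from the eigenpairs of $\Sigma(G)$. The PPCA functionals $\rho_{jk}(G_1,G_2)$ and $\gamma_j(G_1,G_2)$ are computed from (\ref{svd}) with $S_i=\Sigma(G_i)$.

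Fix $x\in\mathbb R^p$ and let $F_{x,\varepsilon}=(1-\varepsilon)F+\varepsilon\delta_x$, where $\delta_x$ is the point mass at $x$. An outlier falls in just one half of the sample, where its weight is doubled. PCA at $F_{x,\varepsilon}$ is therefore compared with PPCA at $(F_{x,2\varepsilon},F)$. Since $F_{x,\varepsilon}$ has mean $\varepsilon x$,
\[
\Sigma(F_{x,\varepsilon})=(1-\varepsilon)\Sigma+\varepsilon xx^\top-\varepsilon^2xx^\top
=(1-\varepsilon)(\Sigma+\varepsilon xx^\top).
\]
Positive scalar factors affect neither eigenvalue ratios nor directions. Thus both sets of functionals can be computed from the single pair
\begin{equation}\label{pair}
S_1=\Sigma+2\varepsilon xx^\top,\quad S_2=\Sigma,\qquad\text{for which}\qquad
S=\Sigma+\varepsilon xx^\top,\quad D=\varepsilon xx^\top.
\end{equation}

\subsection{Ordering-robustness of PPCA}

The outlier turns the directions of the two methods through the same angle, to leading order.

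\begin{thm}\label{thm.vector}
For every $j$, as $\varepsilon\downarrow0$, both $\gamma_j^\top\gamma_j(F_{x,2\varepsilon},F)$ and $\gamma_j^\top\gamma_j(F_{x,\varepsilon})$ equal
\[
1-\frac{\varepsilon^2}{2}(\gamma_j^\top x)^2\,x^\top M_j^2x+o(\varepsilon^2).
\]
\end{thm}

The methods differ in their eigenvalues. With $\eta_{jk}=\rho_{jk}(1-\rho_{jk})$, the pairwise and total improvements of PPCA are
\[
\tau_{jk}(x)=\frac{\rho_{jk}(F_{x,2\varepsilon},F)-\rho_{jk}(F_{x,\varepsilon})}{\eta_{jk}},\qquad
\tau(x)=\frac1{r(p-r)}\sum_{j\le r<k}\tau_{jk}(x).
\]

\begin{thm}[Ordering-robustness of PPCA]\label{thm.main}
Put $d_l=(\gamma_l^\top x)^2/\lambda_l$ and $h_l=x^\top(\lambda_lI+\Sigma)^{-1}x$ for $l=1,\dots,p$. The following hold as $\varepsilon\downarrow0$.
\begin{enumerate}
\item[(a)] For $j\le r<k$, both $\rho_{jk}(F_{x,2\varepsilon},F)$ and $\rho_{jk}(F_{x,\varepsilon})$ equal
$\rho_{jk}+\varepsilon\eta_{jk}(d_j-d_k)+o(\varepsilon)$, and
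\[
\tau_{jk}(x)=\varepsilon^2(d_kh_k-d_jh_j)+o(\varepsilon^2).
\]
\item[(b)] We have $\tau(x)=\frac{\varepsilon^2}2(x^\top\Sigma^{-1}x)\{\Delta(x)+\Delta'(x)\}+o(\varepsilon^2)$, where
\[
\Delta(x)=\frac{\sum_{k>r}d_k}{p-r}-\frac{\sum_{j\le r}d_j}{r},\qquad
\Delta'(x)=\frac{p\sum_{j\le r<k}\frac{\lambda_j-\lambda_k}{\lambda_j+\lambda_k}d_jd_k}{r(p-r)\,x^\top\Sigma^{-1}x}\ge0,
\]
with the convention $\Delta'(0)=0$.
\end{enumerate}
\end{thm}

\noindent By part (b), PPCA improves on PCA for small $\varepsilon$ whenever $\Delta(x)>0$, that is, whenever the standardized outlier has larger mean square over the noise directions than over the signal directions. This covers every nonzero $x\in\Sr^\perp$, for which $\tau(x)=\varepsilon^2(x^\top\Sigma^{-1}x)^2/\{2(p-r)\}+o(\varepsilon^2)$.

\section{Discussion}\label{sec.disc}

The ordering-robustness of PPCA reflects the gap between an arithmetic and a geometric mean, and this gap is quadratic in the disagreement $D$ between the two halves. We close with two comments.
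\begin{itemize}
\item \textbf{Comparison with the influence function approach.}
Hung and Huang (2023) frame their result in terms of influence functions, and their references include higher-order von Mises expansions (Fernholz, 2001) and partial influence functions (Pires and Branco, 2002). The version available to us omits their appendix, so our comparison is with that approach and not with its line-by-line execution. Since the first-order terms agree, that approach requires a second-order expansion of each method, one of them through the SVD of a product of matrix square roots. Each eigenvalue expansion contains the factors $(\lambda_j-\lambda_l)^{-1}$, which cancel on subtraction. Here these terms never arise, and the matrix $(\lambda_jI+\Sigma)^{-1}$ of the final answer is already visible in Lemma~\ref{lem.identity}.

\item \textbf{Later work.}
Hung, Yeh and Huang (2024) study PPCA with bounded spikes and $p$ proportional to $n$, under an outlier model in which the half-sample population covariances commute. Hung \textit{et al.} (2025) give second-order expansions for $\phi$-PCA, a family of generalized means that does not contain PPCA. We know of no proof of Theorem~\ref{thm.main} other than the original and the one below.
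\end{itemize}

\appendix
\section{Appendix: Proofs}

\subsection{The main theorem}\label{app.main}

\begin{lem}\label{lem.identity}
Let $S_1,S_2$ be positive semidefinite, let $\hat\lambda_l>0$, and put $w_l=S_1^{1/2}u_l+S_2^{1/2}v_l$. Then
\begin{equation}\label{identity}
(\tilde\lambda_l-\hat\lambda_l)\,\tilde\gamma_l^\top w_l
=\tilde\gamma_l^\top D(\hat\lambda_lI+S)^{-1}Dw_l.
\end{equation}
\end{lem}

\begin{proof}
Let $a=S_1^{1/2}u_l$ and $b=S_2^{1/2}v_l$. Multiplying the first two equations of (\ref{svd}) by $S_1^{1/2}$ and $S_2^{1/2}$, respectively, gives $(S+D)b=\hat\lambda_la$ and $(S-D)a=\hat\lambda_lb$. Their sum and difference are
\[
(S-\hat\lambda_lI)w_l=D(a-b),\qquad (S+\hat\lambda_lI)(a-b)=Dw_l.
\]
Eliminate $a-b$ and multiply on the left by $\tilde\gamma_l^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
(a) Take the pair (\ref{pair}) and let $\varepsilon\downarrow0$. Then $S\to\Sigma$, $T\to\Sigma$ and $T^\top T\to\Sigma^2$. The limits have simple positive eigenvalues, so $\tilde\lambda_l$ and $\hat\lambda_l$ tend to $\lambda_l$, while $\tilde\gamma_l$, $v_l$ and $u_l=Tv_l/\hat\lambda_l$ tend to $\gamma_l$. Hence $w_l\to2\lambda_l^{1/2}\gamma_l$.

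Substitute $D=\varepsilon xx^\top$ in the equality $(\tilde\lambda_l-\lambda_l)\tilde\gamma_l^\top\gamma_l=\tilde\gamma_l^\top(S-\Sigma)\gamma_l=\tilde\gamma_l^\top D\gamma_l$ and in (\ref{identity}). This gives
\begin{align}
\frac{\tilde\lambda_l-\lambda_l}{\varepsilon}
&=\frac{(\tilde\gamma_l^\top x)(x^\top\gamma_l)}{\tilde\gamma_l^\top\gamma_l}
\ \longrightarrow\ \lambda_ld_l,\label{first}\\
\frac{\tilde\lambda_l-\hat\lambda_l}{\varepsilon^2}
&=\frac{(\tilde\gamma_l^\top x)(x^\top w_l)}{\tilde\gamma_l^\top w_l}\;x^\top(\hat\lambda_lI+S)^{-1}x
\ \longrightarrow\ \lambda_ld_lh_l.\label{second}
\end{align}
(The first limit is classical; see Critchley, 1985.) Equivalently,
\[
\log\tilde\lambda_l-\log\lambda_l=\varepsilon d_l+o(\varepsilon),\qquad
\log\hat\lambda_l-\log\tilde\lambda_l=-\varepsilon^2d_lh_l+o(\varepsilon^2).
\]
Now $\rho_{jk}=g(\log\lambda_j-\log\lambda_k)$ for the logistic function $g(t)=1/(1+e^{-t})$, whose derivative $g(1-g)$ is continuous and equals $\eta_{jk}$ at that point. The mean value theorem gives
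\begin{align*}
\rho_{jk}(F_{x,\varepsilon})-\rho_{jk}&=\varepsilon\,\eta_{jk}(d_j-d_k)+o(\varepsilon),\\
\rho_{jk}(F_{x,2\varepsilon},F)-\rho_{jk}(F_{x,\varepsilon})&=\varepsilon^2\eta_{jk}(d_kh_k-d_jh_j)+o(\varepsilon^2),
\end{align*}
which proves all three expansions in (a).

(b) Let $m=x^\top\Sigma^{-1}x=\sum_id_i$ and $c_{il}=d_id_l(\lambda_i-\lambda_l)/(\lambda_i+\lambda_l)$. From $h_l=\sum_i\lambda_id_i/(\lambda_i+\lambda_l)$ we get
\[
2d_lh_l=md_l+\sum_ic_{il}.
\]
Since $c_{il}=-c_{li}$, the last term sums to $C=\sum_{j\le r<k}c_{jk}\ge0$ over $l>r$, and to $-C$ over $l\le r$. The average of $2(d_kh_k-d_jh_j)$ over $j\le r<k$ is therefore
\[
m\Delta(x)+\frac C{p-r}+\frac Cr=m\{\Delta(x)+\Delta'(x)\}.\qedhere
\]
\end{proof}

\subsection{The accompanying theorems}

We use four standard facts about real symmetric matrices $A$ and $B$.
\begin{enumerate}
\item[(F1)] The $l$th largest eigenvalues of $A$ and $B$ differ by at most $\|A-B\|$. The same is true of the singular values of arbitrary matrices (Weyl's inequality).
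\item[(F2)] If $A,B$ are positive semidefinite, then $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ (Bhatia, 1997, Theorem~X.1.1).
\item[(F3)] Let $e$ be a unit eigenvector of $A$, and let the other $p-1$ eigenvalues lie at distance at least $s>0$ from $t$. Then $\min_\pm\|\gamma\pm e\|\le\sqrt2\,\|(A-tI)\gamma\|/s$ for every unit vector $\gamma$. (Expand $\gamma$ in an eigenbasis of $A$.)
\item[(F4)] For fixed $\Sigma$ and $B\to0$, the $j$th eigenvalue and eigenvector of $\Sigma+B$ are $\lambda_j+\gamma_j^\top B\gamma_j+o(\|B\|)$ and $\gamma_j+M_jB\gamma_j+o(\|B\|)$ (Magnus, 1985).
\end{enumerate}

\begin{lem}\label{lem.bound}
Let $q\le p$ and $c>0$. Suppose that $\lambda_1\le1/c$ and $\lambda_j-\lambda_{j+1}\ge c$ for $j\le q$, where $\lambda_{p+1}=0$. For positive semidefinite $S_1,S_2$, put
\[
\omega=\max_{i=1,2}\|S_i-\Sigma\|,\qquad \delta=\max_{i=1,2}\,\max_{k\le q}\|(S_i-\Sigma)\gamma_k\|\le\omega.
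\]
If $\omega$ is below a positive threshold depending only on $c$, then
\[
\hat\lambda_j-\tilde\lambda_j=O(\delta^2),\qquad \gamma_k^\top(\hat\gamma_j-\tilde\gamma_j)=O(\delta^2)\qquad(j,k\le q),
\]
with constants depending only on $c$.
\end{lem}

\begin{proof}
Write $R_i=S_i^{1/2}$. By (F2), $\|T-\Sigma\|=O(\omega^{1/2})$. By (F1) we may thus assume that $\hat\lambda_l$ and $\tilde\lambda_l$ lie within $c/4$ of $\lambda_l$ for all $l$. For $k\le q$ we have $\lambda_k\ge c$, and so
\[
(R_i-\lambda_k^{1/2}I)\gamma_k=(R_i+\lambda_k^{1/2}I)^{-1}(S_i-\Sigma)\gamma_k=O(\delta).
\]
Hence $S\gamma_k$, $T\gamma_k$ and $T^\top\gamma_k$ all equal $\lambda_k\gamma_k+O(\delta)$. Applying (F3) to $S$ with $t=\lambda_k$, and to $T^\top T$ with $t=\lambda_k^2$, shows that $\tilde\gamma_k$ and $v_k$ equal $\gamma_k+O(\delta)$. So do $u_k=Tv_k/\|Tv_k\|$ and $\hat\gamma_k$. It follows that the symmetric matrix $N=R_1-R_2$ and the skew-symmetric matrix $K=T-T^\top$ map each of these vectors to a vector of norm $O(\delta)$.

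Since $N^2=2S-T-T^\top$, adding the first two equations of (\ref{svd}) gives
\[
2(S-\hat\lambda_jI)(u_j+v_j)=N^2(u_j+v_j)+K(u_j-v_j).
\]
Multiply on the left by $\tilde\gamma_k^\top$. Each term on the right becomes an inner product of two vectors of norm $O(\delta)$, so
\[
(\tilde\lambda_k-\hat\lambda_j)\,\tilde\gamma_k^\top\hat\gamma_j=O(\delta^2).
\]
For $k=j$ this proves the first claim. For $k\ne j$ it gives $\tilde\gamma_k^\top(\hat\gamma_j-\tilde\gamma_j)=O(\delta^2)$, because $|\tilde\lambda_k-\hat\lambda_j|\ge c/2$. That bound also holds for $k=j$, when its left side is $-\|\hat\gamma_j-\tilde\gamma_j\|^2/2$. Finally, replacing $\tilde\gamma_k$ by $\gamma_k$ costs at most $\|\tilde\gamma_k-\gamma_k\|\,\|\hat\gamma_j-\tilde\gamma_j\|=O(\delta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.fixed}]
By the central limit theorem, $\sqrt n\,\vect(S-\Sigma)$ converges in distribution to $N(0,W)$, and $\omega=O_p(n^{-1/2})$. By (F4), $\tilde\beta-\beta=H^\top\vect(S-\Sigma)+o_p(n^{-1/2})$. By Lemma~\ref{lem.bound} with $q=p$, $\hat\beta-\tilde\beta=O_p(n^{-1})$.
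\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.diverge}]
Divide $X$ by $p^{\alpha/2}$, which leaves the claims unchanged. For large $p$, the rescaled $\Sigma$ satisfies the hypotheses of Lemma~\ref{lem.bound} with $q=r$ and a fixed $c$, and $\tr\Sigma=O(1+p^{1-\alpha})=o(\sqrt n)$. The moment bound in (\ref{gsm}) and the Cauchy--Schwarz inequality give, uniformly in $k$ and $l$,
\[
E\big[\{\gamma_l^\top(S_i-\Sigma)\gamma_k\}^2\big]\le\frac2nE\{(\gamma_l^\top X)^2(\gamma_k^\top X)^2\}=O(\lambda_l\lambda_k/n).
\]
Summing over all $(l,k)$, and then over the pairs with $k\le r$, we obtain
\begin{equation}\label{rates}
\omega^2=O_p\{(\tr\Sigma)^2/n\}=o_p(1),\qquad \delta^2=O_p\{(\tr\Sigma)/n\}=o_p(n^{-1/2}).
\end{equation}
Lemma~\ref{lem.bound} now gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.vector}]
For the pair (\ref{pair}), (F4) gives $\tilde\gamma_j-\gamma_j=\varepsilon(\gamma_j^\top x)M_jx+o(\varepsilon)$, and Lemma~\ref{lem.bound} with $q=p$ gives $\hat\gamma_j-\tilde\gamma_j=O(\varepsilon^2)$. It remains to note that $\gamma_j^\top e=1-\|e-\gamma_j\|^2/2$ for every unit vector $e$.
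\end{proof}

\begin{rmk}\label{rmk.center}
In the proofs of Theorems~\ref{thm.fixed} and~\ref{thm.diverge}, the half-sample and full-sample means have squared norm $O_p\{(\tr\Sigma)/n\}=o_p(n^{-1/2})$. Centering at them, with either of the usual divisors, changes each covariance matrix by this order, so the bounds on $\omega$ and $\delta$ persist. The full-sample covariance then differs from $(S_1+S_2)/2$ by $o_p(n^{-1/2})$. By (F1) and (F3), so do their first $q$ eigenpairs, and both theorems remain valid.
\end{rmk}

\end{document}
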